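# Layered Least-Squares Multipliers of the Interior Proximal Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Every subproblem of the interior proximal extragradient method for equilibrium problems on polyhedra yields an estimate of the Lagrange multipliers. We prove that these estimates converge under the assumptions known to give convergence of the iterates, provided that the bifunction is smooth up to a polyhedral term and that the barrier kernel satisfies a regularity condition, met by the logarithmic and entropy kernels. Neither uniqueness of the multipliers nor strict complementarity is required. The limit is one of finitely many layered least-squares multipliers, whose layers are the scales at which the slacks vanish. For linear programs with a generic cost and the logarithmic-quadratic kernel, we determine exactly which limits attract a set of starting points of positive measure. Examples show that a single problem can have exponentially many limits, and that neither additional assumption can be removed.

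**Keywords** Interior proximal method, logarithmic-quadratic proximal method, extragradient method, dual convergence, layered least squares, equilibrium problems.

## 1 Introduction

Let $C=\{x\in\mathbb R^n \mid Ax\le b\}$, where $A$ is an $m\times n$ matrix of rank $n$ with rows $a_j$. We write $l(x)=b-Ax$ for the vector of slacks and suppose that $\operatorname{int}C=\{x\mid l(x)>0\}$ is nonempty. Let $f:C\times C\to\mathbb R$ be continuous, convex in its second argument and zero on the diagonal. The equilibrium problem EP of Blum and Oettli [4] asks for $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\text{for all } y\in C.$$

Nguyen, Strodiot and Nguyen [8] solve EP by an extragradient method, called IPE, whose subproblems are unconstrained. It uses the kernels of Auslender, Teboulle and Ben-Tiba [3],
$$\varphi(t)=\mu h(t)+\frac{\nu}{2}(t-1)^2,\qquad \nu>\mu>0, \tag{1}$$
where the closed proper convex function $h$ has the following properties:

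(a) the interior of its domain is $(0,+\infty)$, and $h$ is $C^2$ there;

(b) $h$ is strictly convex;

(c) $h'(t)\to-\infty$ as $t\to0^+$;

(d) $h(1)=h'(1)=0$ and $h''(1)=1$;

(e) $1-t^{-1}\le h'(t)\le t-1$ for $t>0$.

The associated proximal term is
$$D_\varphi(y,x)=\sum_{j=1}^m l_j(x)^2\,\varphi\Big(\frac{l_j(y)}{l_j(x)}\Big). \tag{2}$$

The optimality condition of each subproblem contains an estimate of the Lagrange multipliers of EP. Indeed, the implementation on the orthant in [8, Section 4] first computes this estimate, up to the stepsize, from a Fenchel dual, and then recovers the iterate. On a general polyhedron, the active rows of $A$ may be dependent, and the multipliers then fill a polytope. Do the estimates still converge, and which multiplier do they select?

For other interior methods, the answer usually involves a center of that polytope. Tsuchiya and Muramatsu [10] proved that the dual estimates of affine scaling tend to the analytic center when the step fraction is at most $2/3$. For Bregman proximal methods, Iusem and Monteiro [7] obtained convergence of averaged dual estimates to a centroid, and Cruz Neto et al. [6] obtained convergence without averaging for linear programs and a family of Bregman distances. See also Powell [9] for the modified barrier method, and Alvarez et al. [2] for penalty methods, where the penalty scheme determines the limit. For the distance (2), convergence of the iterates and a quadratic rate for linear programs are proved in [3]. We know of no published convergence result for its multiplier estimates when the multipliers are not unique, even for linear programs.

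We answer the question under one more condition on the kernel:

(f) $h'(\rho t)/h'(t)\to1$ as $t\to0^+$ and $\rho\to1$.

This property is known as pseudo-regular variation [5]. It holds whenever $th''(t)/h'(t)$ is bounded near $0$. In particular, it holds for the two kernels named in [8], $h(t)=t-\log t-1$ and $h(t)=t\log t-t+1$.

In Section 2 we consider a convergent run of IPE on a bifunction that is smooth up to a polyhedral term. We prove that the estimates converge, and that the constraints with positive limiting multiplier split into layers. Slacks in different layers vanish at different scales. Within a layer they become *proportional* to the multipliers, whereas on the central path they are inversely proportional. The limit then solves a layered least-squares problem, of the kind introduced by Vavasis and Ye [11] to design interior-point steps. The proof rests on an almost monotone quantity attached to the normalized slacks, in the spirit of Akaike's analysis of steepest descent [1].

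In Section 3 we determine the typical limits for linear programs with a generic cost and the logarithmic kernel. Section 4 contains three examples. Conditions (a)–(f) are assumed throughout, except in Example 4.2.

## 2 The multipliers of the interior proximal extragradient algorithm

We begin with some properties of $\omega=-\varphi'$. This function is continuous and strictly decreasing on $(0,+\infty)$, with $\omega(0^+)=+\infty$ and $\omega(1)=0$. By (e),
$$\omega(t)\ge(\mu+\nu)(1-t)\quad\text{and}\quad t\,\omega(t)\le \mu(1-t)+\nu t(1-t)\le\mu+\nu. \tag{3}$$
By (c) and (f),
$$\omega(\rho t)/\omega(t)\to1\quad\text{as } t\to0^+,\ \rho\to1. \tag{4}$$
All norms are Euclidean. For an index set $I$, we denote by $\sigma_I$ and $A_I$ the corresponding components of a vector $\sigma$ and rows of $A$.

**Algorithm IPE [8].**

**Step 0.** Choose $x^0\in\operatorname{int}C$ and stepsizes $c_k>0$. Set $k=0$.

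**Step 1.** Let $y^k$ minimize $c_kf(x^k,\cdot)+D_\varphi(\cdot,x^k)$. Stop if $y^k=x^k$.

**Step 2.** Let $x^{k+1}$ minimize $c_kf(y^k,\cdot)+D_\varphi(\cdot,x^k)$. Replace $k$ by $k+1$ and go to Step 1.

Both minimizers exist, are unique and lie in $\operatorname{int}C$ [8, Theorem 2.1]. Put $u^k=l(x^k)$, and define the prediction and correction multipliers by
$$\tilde\lambda^k_j=\frac{u^k_j}{c_k}\,\omega\Big(\frac{l_j(y^k)}{u^k_j}\Big),\qquad \lambda^k_j=\frac{u^k_j}{c_k}\,\omega\Big(\frac{u^{k+1}_j}{u^k_j}\Big). \tag{5}$$
The optimality conditions of the two steps are
$$0\in\partial_2f(x^k,y^k)+A^T\tilde\lambda^k,\qquad 0\in\partial_2f(y^k,x^{k+1})+A^T\lambda^k. \tag{6}$$

We make two assumptions.

**(A1)** $f(x,y)=f_0(x,y)+\theta(y)-\theta(x)$, where $f_0(x,\cdot)$ is convex and differentiable, $\nabla_2f_0$ is continuous on $C\times C$, and $\theta$ is the maximum of finitely many affine functions.

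**(A2)** $c_k\ge c>0$, and the sequences $\{x^k\}$ and $\{y^k\}$ are infinite and converge to a solution $x^*$ of EP.

**Remark 2.1.** By Theorem 2.2 and relation (16) of [8], every infinite run satisfies (A2) in the following situation. The problem has a solution, $f$ is pseudomonotone, and there are $\kappa_1,\kappa_2>0$ with
$$f(x,y)+f(y,z)\ge f(x,z)-\kappa_1\|A(y-x)\|^2-\kappa_2\|A(z-y)\|^2\quad\forall x,y,z\in C.$$
The parameters satisfy $\nu>5\mu$ and $0<c\le c_k\le\bar c<\min\{\frac{\nu-5\mu}{2\kappa_1},\frac{\nu-3\mu}{2\kappa_2}\}$.

The set of Lagrange multipliers at $x^*$ is
$$M=\{\sigma\in\mathbb R^m_+\mid \langle\sigma,l(x^*)\rangle=0,\ \ 0\in\nabla_2f_0(x^*,x^*)+\partial\theta(x^*)+A^T\sigma\}.$$
The first lemma shows that the limit points of the estimates satisfy an exact inequality along the run.

**Lemma 2.1.** *Assume (A1) and (A2).*

*(i) $M$ is a nonempty polytope. The sequences $\{\lambda^k\}$ and $\{\tilde\lambda^k\}$ are bounded, and their limit points belong to $M$.*

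*(ii) If $\lambda^k\to\bar\lambda$ along a subsequence, then for all large $k$ in that subsequence,*
$$\langle\bar\lambda-\sigma,u^{k+1}\rangle\ge0\quad\forall\sigma\in M. \tag{7}$$
*The same holds with $\tilde\lambda^k$ and $l(y^k)$ in place of $\lambda^k$ and $u^{k+1}$.*

*(iii) If $\theta=0$, then for each $x$ the number $\langle\sigma,l(x)\rangle$ does not depend on $\sigma\in M$.*

*Proof.* We treat $\{\lambda^k\}$; the argument for $\{\tilde\lambda^k\}$ is identical.

(i) If $l_j(x^*)>0$, then $u_j^{k+1}/u_j^k\to1$ and so $\lambda^k_j\to0$. For every $j$, (3) gives $\lambda^k_j\ge-(\mu+\nu)|u^{k+1}_j-u^k_j|/c$, and the right-hand side tends to $0$.

Fix $\bar x\in\operatorname{int}C$. By (6), $A^T\lambda^k$ is bounded, and hence so is
$$\langle\lambda^k,l(\bar x)-l(x^*)\rangle=\langle A^T\lambda^k,x^*-\bar x\rangle.$$
The coefficients $l_j(\bar x)-l_j(x^*)$ of the active constraints are positive. Therefore $\{\lambda^k\}$ is bounded, and passing to the limit in (6) shows that its limit points lie in $M$. The same identity, written for $\sigma\in M$, shows that the polyhedron $M$ is bounded.

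(ii) Put $g(\sigma)=-A^T\sigma-\nabla_2f_0(x^*,x^*)$. The vector $-A^T\lambda^k-\nabla_2f_0(y^k,x^{k+1})$ belongs to $\partial\theta(x^{k+1})$ and tends to $g(\bar\lambda)$ along the subsequence. The mapping $\partial\theta$ takes only finitely many values, and each is a closed set. Thus $g(\bar\lambda)\in\partial\theta(x^{k+1})$ for all large $k$ in the subsequence.

For $\sigma\in M$ we have $g(\sigma)\in\partial\theta(x^*)$, so monotonicity of $\partial\theta$ yields
$$0\le\langle g(\bar\lambda)-g(\sigma),x^{k+1}-x^*\rangle=\langle\bar\lambda-\sigma,u^{k+1}-l(x^*)\rangle=\langle\bar\lambda-\sigma,u^{k+1}\rangle.$$

(iii) In this case $\langle\sigma,l(x)\rangle=\langle\nabla_2f_0(x^*,x^*),x-x^*\rangle$. ∎

The next lemma, which produces one layer, is the main step.

**Lemma 2.2.** *Assume (A1) and (A2). Let $N\subset M$ be a polytope containing all limit points of $\{\lambda^k\}$. Let $J$ be a nonempty index set such that each coordinate outside $J$ is constant on $N$, and each coordinate in $J$ is positive somewhere on $N$. Then $\|u_J^{k+1}\|=O(\|u^k_J\|^2)$, and there is a nonzero $p\in\mathbb R^J_+$, with support $I$, such that*
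$$u^k_J/\|u^k_J\|\to p/\|p\|,\qquad \lambda^k_I\to p_I,$$
*and*
$$\langle p_I,\sigma_I\rangle\le\|p\|^2\quad\forall\sigma\in N. \tag{8}$$
*If $\theta=0$, then (8) is an equality for all $\sigma\in N$.*

*Proof.* In this proof all vectors are restricted to the coordinates in $J$. Since the other coordinates are constant on $N$, statements (ii) and (iii) of Lemma 2.1 remain true for $\sigma\in N$.

Let $S(w)=\max_{\sigma\in N}\langle\sigma,w\rangle$. The set $N$ is bounded and, by convexity, contains a positive vector. So $S(w)$ lies between two positive multiples of $\|w\|$ on $\mathbb R^J_+$. Put
$$r_k=S(u^k),\qquad v^k=u^k/r_k,\qquad d^k=v^{k+1}-v^k,\qquad\tau_k=r_{k+1}/r_k.$$
The vectors $v^k$ lie in the compact set $V=\{w\ge0\mid S(w)=1\}$. By complementarity the constraints in $J$ are active at $x^*$, so $r_k\to0$.

Call $(w,w',\bar\lambda)$ a *limit triple* if it is a limit point of $(v^k,v^{k+1},\lambda^k)$. By (7), every limit triple satisfies
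$$\langle\bar\lambda,w'\rangle=1\ge\langle\bar\lambda,w\rangle. \tag{9}$$

*Step 1: quadratic decrease.* By (9), $\langle\lambda^k,v^{k+1}\rangle\to1$. By (5) and (3),
$$r_{k+1}\langle\lambda^k,v^{k+1}\rangle=\langle\lambda^k,u^{k+1}\rangle\le\frac{\mu+\nu}{c}\|u^k\|^2.$$
Hence $r_{k+1}=O(r_k^2)$ and $\tau_k\to0$. For large $k$, the number $\alpha_k=r_k\,\omega(\tau_k)/c_k$ is therefore positive, and (5) reads
$$\lambda^k_j=\alpha_kv^k_j\,\frac{\omega(\tau_kv_j^{k+1}/v_j^k)}{\omega(\tau_k)}. \tag{10}$$
Since $\omega$ is decreasing, it follows that
$$(\lambda^k_j-\alpha_kv^k_j)\,d^k_j\le0\quad\forall j\in J. \tag{11}$$

*Step 2: every limit triple satisfies $\langle w,w'-w\rangle\ge0$.* Take a subsequence that defines the triple and along which $\alpha_k\to\alpha\in[0,+\infty]$. We first show that $\alpha>0$. Suppose that $\alpha=0$.

- If $w'_j>w_j$, then (11) gives $\lambda^k_j\le\alpha_kv_j^k$ for large $k$, so $\bar\lambda_j=0$.
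- By (9), $\langle\bar\lambda,w'-w\rangle\ge0$. No term of this sum is now positive, so $\bar\lambda_j=0$ also when $w'_j<w_j$.
- If $w'_j=w_j>0$, then (10) and (4) give $\lambda^k_j/\alpha_k\to w_j$, so again $\bar\lambda_j=0$.

Thus $\langle\bar\lambda,w'\rangle=0$, which contradicts (9). Hence $\alpha>0$. Summing (11) gives $\langle v^k,d^k\rangle\ge\langle\lambda^k,d^k\rangle/\alpha_k$, and the claim follows from (9) on passing to the limit.

*Step 3: critical points.* Call $w\in V$ *critical* if some $\sigma\in N$ agrees with $w/\|w\|^2$ on the support of $w$. Consider a limit triple with $w'=w$. By (10) and (4), $\lambda^k_j/\alpha_k\to w_j$ whenever $w_j>0$. So $\alpha$ is finite, and (9) gives $\alpha\|w\|^2=1$. Therefore
$$\bar\lambda_j=w_j/\|w\|^2\quad\text{whenever } w_j>0, \tag{12}$$
and $w$ is critical.

There are only finitely many critical points. Indeed, let $w$ be one, with support $I$, and put $p=w/\|w\|^2$. Then $S(w)=1$ gives (8). Moreover $p_I$ belongs to the polytope $N_I=\{\sigma_I\mid\sigma\in N\}$. Consequently $\{z\in N_I\mid\langle p_I,z\rangle=\|p\|^2\}$ is a face of $N_I$, and $p_I$ is its point of least norm. The set $I$ and this face determine $p$, and hence $w=p/\|p\|^2$.

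*Step 4: convergence of $\{v^k\}$.* Let $E_k=\|v^k\|^2$. By Step 2 there are numbers $\varepsilon_k\ge0$ tending to $0$ with
$$E_{k+1}-E_k=\|d^k\|^2+2\langle v^k,d^k\rangle\ge\|d^k\|^2-\varepsilon_k. \tag{13}$$
Suppose that $\{E_k\}$ does not converge. Choose $E$ strictly between its lower and upper limits, with $E\ne\|w\|^2$ for every critical $w$. There are infinitely many $k$ with $E_k\ge E>E_{k+1}$. Along them, (13) gives $d^k\to0$ and $E_k\to E$. Step 3 then yields a critical $w$ with $\|w\|^2=E$, a contradiction.

So $\{E_k\}$ converges, and $d^k\to0$ by (13). By Step 3 the bounded sequence $\{v^k\}$ has finitely many limit points. Since its increments tend to zero, it converges to one of them, say $w$.

Put $p=w/\|w\|^2$ and let $I$ be its support. Relation (12) holds for every limit point $\bar\lambda$, so $\lambda^k_I\to p_I$. Inequality (8) was shown in Step 3. If $\theta=0$, Lemma 2.1(iii) gives $\langle\sigma,v^k\rangle=1$ for all $\sigma\in N$, and equality in (8) follows. ∎

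To describe the limit, let $H\subset\mathbb R^m$ be a nonempty polytope and let $I_1,\dots,I_s$ be disjoint nonempty index sets, with $s=0$ allowed. Put
$$H_0=H,\qquad H_i=\arg\min\{\|\sigma_{I_i}\|\mid\sigma\in H_{i-1}\}.$$
When $H_s$ is a single point, we call it the *layered least-squares (LLS) point* of $H$ for $(I_1,\dots,I_s)$. A polytope has finitely many LLS points.

**Theorem 2.1.** *Assume that $h$ satisfies (a)–(f) and that (A1) and (A2) hold.*

*(i) The sequences $\{\lambda^k\}$ and $\{\tilde\lambda^k\}$ converge to the same multiplier $\lambda^*\in M$.*

*(ii) The support of $\lambda^*$ has an ordered partition $(I_1,\dots,I_s)$ such that, for $j\in I_i$ and $j'\in I_{i'}$,*
$$\lim_{k\to\infty}\frac{l_{j'}(x^k)}{l_j(x^k)}=\begin{cases}\lambda^*_{j'}/\lambda^*_j&\text{if } i'=i,\\ 0&\text{if } i'>i.\end{cases}$$

*(iii) For this partition, $\lambda^*$ is the LLS point of the smallest face of $M$ containing $\lambda^*$. If $\theta=0$, it is the LLS point of $M$ itself. In particular, $\lambda^*$ belongs to a finite set determined by $M$ alone.*

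*(iv) Let $J_1$ be the set of indices $j$ such that $\sigma_j>0$ for some $\sigma\in M$. Then $\|l_{J_1}(x^{k+1})\|=O(\|l_{J_1}(x^k)\|^2)$.*

*Proof.* Set $N_1=M$. Suppose that $N_i$ and $I_1,\dots,I_{i-1}$ have been constructed, that $N_i$ contains all limit points of $\{\lambda^k\}$, and that the coordinates in these layers are constant on $N_i$. Let $J_i$ consist of the remaining coordinates that are positive somewhere on $N_i$.

If $J_i\ne\emptyset$, Lemma 2.2 applies to $N_i$ and $J_i$. It gives a vector $p^i$ with nonempty support $I_i\subset J_i$, and we continue with
$$N_{i+1}=\{\sigma\in N_i\mid\sigma_{I_i}=p^i_{I_i}\}.$$
After $s\le m$ steps we reach $J_{s+1}=\emptyset$. Then $N_{s+1}$ is a single point $\lambda^*$, with support $I_1\cup\dots\cup I_s$, and $\lambda^k\to\lambda^*$. Since $I_{i'}\subset J_i\setminus I_i$ for $i'>i$, statements (ii) and (iv) follow from Lemma 2.2.

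To finish (i), suppose that $\tilde\lambda^k\to\bar\lambda\neq\lambda^*$ along a subsequence. Adding the two versions of (7) gives, for large $k$ in the subsequence,
$$\langle\lambda^*-\bar\lambda,\ u^{k+1}-l(y^k)\rangle\ge0.$$
If $\lambda^*_j\ne\bar\lambda_j$, then $\lambda^k_j-\tilde\lambda^k_j$ eventually has the sign of $\lambda_j^*-\bar\lambda_j$. By (5) and the strict decrease of $\omega$, the difference $u^{k+1}_j-l_j(y^k)$ has the opposite sign. The inner product is therefore negative, a contradiction.

For (iii), let $H$ be the smallest face of $M$ containing $\lambda^*$. Then $\lambda^*$ is in the relative interior of $H$. For $\sigma\in H\cap N_i$, the point $\lambda^*-\varepsilon(\sigma-\lambda^*)$ thus lies in $H\cap N_i$ when $\varepsilon>0$ is small. Applying (8) to both points gives $\langle\lambda^*_{I_i},\sigma_{I_i}-\lambda^*_{I_i}\rangle=0$. If $\theta=0$, Lemma 2.2 gives this equality with $H=M$ as well. In either case,
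$$\|\sigma_{I_i}\|^2=\|\lambda^*_{I_i}\|^2+\|\sigma_{I_i}-\lambda^*_{I_i}\|^2\quad\forall\sigma\in H\cap N_i.$$
By induction $H_i=H\cap N_{i+1}$, and so $H_s=\{\lambda^*\}$. ∎

**Remark 2.2.** No rate of convergence of $\{x^k\}$ is assumed, and the errors in (13) need not be summable. The finite set in (iii) is the same for all admissible $h$, $\mu$, $\nu$ and $\{c_k\}$.

## 3 The typical limits in the linear case

Theorem 2.1 gives a finite list of candidates, and we now ask which of them occur. In this section $f(x,y)=\langle q,y-x\rangle$ with $q\ne0$, and the linear program $\min_{x\in C}\langle q,x\rangle$ is assumed to have a solution. The stepsizes form a fixed sequence with $0<c\le c_k\le\bar c$.

Here $y^k=x^{k+1}$ and $A^T\lambda^k=-q$, so the algorithm never stops. It coincides with the interior proximal method of [3], whose iterates converge to a solution under these assumptions. Thus (A1) and (A2) hold with $\theta=0$, and $M$ is the dual optimal set.

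Let $J^*$ be the active set of a solution $x^*$. For disjoint subsets $I_1,\dots,I_s$ of $J^*$, write
$$R_i=J^*\setminus(I_1\cup\dots\cup I_{i-1}),\qquad n_i=\operatorname{rank}A_{R_i}-\operatorname{rank}A_{R_{i+1}},$$
where an empty set of rows has rank zero.

**Lemma 3.1.** *Let $(I_1,\dots,I_s)$ be a partition of $J^*$ for which the LLS point $\lambda^*$ of $M$ is positive on $J^*$. Then $n_i\ge1$ for all $i$, and there are linearly independent vectors $e^1,\dots,e^s$ such that*
$$l_j\Big(x^*+\sum_a\xi_ae^a\Big)=\xi_i\lambda^*_j+O\Big(\sum_{a>i}|\xi_a|\Big)\quad\text{for } j\in I_i. \tag{14}$$

*Proof.* Let $\delta$ be supported in $R_i$ with $A^T\delta=0$. For small $\varepsilon$, the points $\lambda^*\pm\varepsilon\delta$ lie in $M$ and agree with $\lambda^*$ on the earlier layers. Hence $\langle\lambda^*_{I_i},\delta_{I_i}\rangle=0$. So the vector $(\lambda^*_{I_i},0)\in\mathbb R^{R_i}$ is in the range of $A_{R_i}$. Choose $e^i$ with $-A_{I_i}e^i=\lambda^*_{I_i}$ and $A_{R_{i+1}}e^i=0$. These triangular relations give all the assertions. ∎

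Such a partition has at most $n$ layers. When it has exactly $n$, we call $\lambda^*$ a *flag multiplier*. In that case $x^*$ is a vertex and the only solution, and the faces $\{x\in C\mid l_{R_{i+1}}(x)=0\}$ have dimensions $i=0,1,\dots,n$.

**Lemma 3.2.** *There is a finite union $\mathcal E$ of proper subspaces of $\mathbb R^n$, depending only on $A$, with the following property. If $q\notin\mathcal E$, the solution is a unique vertex $x^*$, and the limit $\lambda^*$ of every run is positive on $J^*$.*

*Proof.* Consider a run, and take $I_i$, $J_i$ and $N_i$ from the proof of Theorem 2.1. We have $J_i\subset R_i$. Suppose that $J_a=R_a$ for some $a\le s$. Since $u^k_{R_a}=A_{R_a}(x^*-x^k)$, Lemma 2.2 shows that $(\lambda^*_{I_a},0)$ lies in the range of $A_{R_a}$. Thus $\lambda^*_{I_a}$ belongs to $A_{I_a}(\ker A_{R_{a+1}})$, a subspace of dimension $n_a$.

If $\lambda^*$ is not positive on $J^*$, there is a first index $i\le s+1$ with $J_i\ne R_i$. No point of $N_i$ is positive on $R_i$. So $A_{R_i}^T\lambda^*_{R_i}$ is not a combination of the rows $a_j$, $j\in R_i$, with all coefficients positive. It therefore lies in a proper face of the cone they generate, of dimension less than $\operatorname{rank}A_{R_i}$. It follows that
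$$-q=\sum_{a<i}A_{I_a}^T\lambda^*_{I_a}+A^T_{R_i}\lambda^*_{R_i}$$
lies in a subspace of dimension less than $\sum_{a<i}n_a+\operatorname{rank}A_{R_i}\le n$.

Only finitely many subspaces arise in this way. Let $\mathcal E$ be their union together with all proper subspaces spanned by rows of $A$. For $q\notin\mathcal E$, the limit $\lambda^*$ is positive on $J^*$ and $\operatorname{rank}A_{J^*}=n$. Uniqueness of $x^*$ follows from complementarity. ∎

**Theorem 3.1.** *Under the assumptions of this section, the following statements hold.*

*(i) Every flag multiplier is the limit of $\{\lambda^k\}$ for all $x^0$ in a nonempty open subset of $\operatorname{int}C$.*

*(ii) If $h(t)=t-\log t-1$ and $q\notin\mathcal E$, then for Lebesgue almost every $x^0\in\operatorname{int}C$, the run has exactly $n$ layers and $\{\lambda^k\}$ converges to a flag multiplier.*

*Proof.* (i) Let $\lambda^*$ be a flag multiplier with partition $(I_1,\dots,I_n)$. Let $U_\varepsilon$ be the set of $x\in\operatorname{int}C$ such that $l_j(x)<\varepsilon$ for $j\in J^*$, and $l_{j'}(x)<\varepsilon\, l_j(x)$ whenever $j'$ is in a later layer than $j$. This set is open. By (14), it contains $x^*+te^1+t^2e^2+\dots+t^ne^n$ for small $t>0$.

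Let $x^+$ and $\lambda$ be the iterate and the multiplier produced by one step from $x$ with stepsize $\gamma$. We claim that $\lambda\to\lambda^*$ as $\varepsilon\to0$, uniformly for $x\in U_\varepsilon$ and $\gamma\in[c,\bar c]$.

Consider any sequence of such data with $\varepsilon\to0$, and write $x=x^*+\sum_i\xi_ie^i$. Backward induction on $i$ in (14) gives
$$\xi_i>0,\qquad \xi_1\to0,\qquad \xi_{i+1}/\xi_i\to0,\qquad l_j(x)\sim\xi_i\lambda^*_j\quad(j\in I_i).$$
Define $\tau_i$ by $\xi_i\,\omega(\tau_i)=\gamma$. Then $\tau_i\to0$, and eventually $\tau_{i+1}\le\tau_i$. By (14), the point $\hat x=x^*+\sum_i\tau_i\xi_ie^i$ satisfies $l_j(\hat x)\sim\tau_i\xi_i\lambda^*_j$ for $j\in I_i$. Also $x$ and $\hat x$ tend to $x^*$. Hence $\hat x\in\operatorname{int}C$ eventually, and by (4),
$$\hat\lambda_j:=\frac{l_j(x)}{\gamma}\,\omega\Big(\frac{l_j(\hat x)}{l_j(x)}\Big)\to\lambda^*_j\quad\text{for all } j.$$

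Suppose that $\lambda-\hat\lambda$ stays away from $0$ along a subsequence. We may assume that $(\lambda-\hat\lambda)/\|\lambda-\hat\lambda\|$ converges to some $\delta\neq0$. Since $A^T\lambda=-q$ and $A^T\hat\lambda\to-q$, we have $A^T\delta=0$, and thus $\langle\delta,l(x^+)-l(\hat x)\rangle=0$. But $\omega$ is strictly decreasing, so every term of this sum with $\delta_j\ne0$ is eventually negative. This contradiction proves the claim.

Now put $t_j=l_j(x^+)/l_j(x)$, so that $\omega(t_j)=\gamma\lambda_j/l_j(x)$. For small $\varepsilon$, the claim gives $t_j<1$ on $J^*$, and $t_{j'}<t_j$ when $j'$ is in a later layer than $j$. So $x^+\in U_\varepsilon$. A run started in $U_\varepsilon$ therefore stays there, and all its multipliers are close to $\lambda^*$. Their limit is one of the finitely many LLS points of $M$, so it equals $\lambda^*$ if $\varepsilon$ is small enough.

(ii) For this kernel, the relation between $u=l(x^k)$ and $u^+=l(x^{k+1})$ is
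$$c_kq+\sum_j a_j\big[\mu u_j^2/u_j^++(\nu-\mu)u_j-\nu u_j^+\big]=0.$$
The bracket is strictly increasing in $u_j$. If two points have the same successor, we subtract their equations and take the inner product with the difference of the points. This shows that their slacks coincide. So the map $\Phi_k:x^k\mapsto x^{k+1}$ is injective.

By the implicit function theorem, $\Phi_k$ is $C^1$. With $t_j=u^+_j/u_j$, differentiation and the Cauchy–Binet formula give
$$\det\Phi_k'(x^k)=\frac{\sum_B(\det A_B)^2\prod_{j\in B}(2\mu t_j^{-1}+\nu-\mu)}{\sum_B(\det A_B)^2\prod_{j\in B}(\mu t_j^{-2}+\nu)}>0, \tag{15}$$
where $B$ runs over the *bases*, that is, the index sets of $n$ independent rows.

By Lemma 3.2, the layers of every run partition $J^*$. Fix a partition $(I_1,\dots,I_s)$ with $s<n$ that occurs for some run. It determines $\lambda^*$, and it suffices to prove that it occurs only for a null set of starting points.

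Every basis satisfies $|B\cap R_i|\le\operatorname{rank}A_{R_i}$. Call $B$ *adapted* if equality holds for all $i$; then $B\subset J^*$ and $|B\cap I_i|=n_i$. An adapted basis $B^*$ is obtained by successively extending a maximal independent subset of $R_s$ within $R_{s-1},\dots,R_1$. By Lemma 3.1 we can choose $j_i\in B^*\cap I_i$ for each $i$.

For a run with the fixed partition, put $\xi^k_i=u^k_{j_i}$ and $\tau^k_i=\xi^{k+1}_i/\xi^k_i$. Since $\omega(t)\sim\mu/t$ near $0$, relation (5) gives
$$\tau^k_i\sim\frac{\mu\,\xi^k_i}{c_k\lambda^*_{j_i}}.$$
Consequently $|\log\xi^k_i|=O(2^k)$ and, with $\tau^k_0=1$, we have $\tau^k_{i-1}/\tau^k_i\to+\infty$. By Theorem 2.1(ii), $t_j\sim\tau^k_i$ for $j\in I_i$, while $t_j\to1$ outside $J^*$. Thus
$$\prod_{j\in B}t_j^{-1}\sim\prod_{i=1}^s(\tau^k_{i-1}/\tau^k_i)^{|B\cap R_i|}.$$
So the adapted bases dominate both sums in (15), and $\det\Phi'_k(x^k)\sim2^n\prod_i(\tau^k_i)^{n_i}$. For the map $X_k:x^0\mapsto x^k$, the chain rule gives
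$$\det X_k'(x^0)=2^{nk+o(k)}\prod_{i=1}^s(\xi^k_i)^{n_i}. \tag{16}$$

Choose $K$ larger than all ratios of components of $\lambda^*_{J^*}$. Let $Q$ be the set of $x\in\operatorname{int}C$ with $l_{j_i}(x)<1/2$ and $l_j(x)\le Kl_{j_i}(x)$ for all $i$ and all $j\in I_i$. Define
$$W(x)=\prod_{i=1}^s l_{j_i}(x)^{-n_i}\,|\log l_{j_i}(x)|^{-1-1/n}\quad\text{on } Q,$$
and $W=0$ elsewhere. This function is integrable. Indeed, use $(l_j)_{j\in B^*}$ as coordinates and integrate first in those different from the $l_{j_i}$. What remains is at most a constant times the $s$th power of $\int_0^{1/2}\xi^{-1}|\log\xi|^{-1-1/n}d\xi<\infty$.

Since $X_k$ is injective, a change of variables gives $\int_{\operatorname{int}C}W(X_k)\det X'_k\le\int W$. Hence
$$\sum_{k\ge1}k^{-2}\,W(X_k(x^0))\det X_k'(x^0)<\infty\quad\text{for almost every } x^0. \tag{17}$$
On the other hand, a run with the fixed partition eventually stays in $Q$. By (16), the bound on $|\log\xi_i^k|$ and the inequality $s\le n-1$,
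$$W(x^k)\det X'_k(x^0)\ge2^{(n-s(1+1/n))k+o(k)}\ge2^{k/n+o(k)}.$$
So the starting point of such a run lies in the null set where (17) fails. ∎

## 4 Examples

The first example shows how strongly the limit depends on the starting point. The other two show that (f) and the polyhedrality of $\theta$ cannot be omitted from Theorem 2.1. In all three, $f(x,y)$ is the difference of the values of a convex function at $y$ and $x$. So $f$ is monotone, the Lipschitz-type condition of Remark 2.1 holds for all $\kappa_1,\kappa_2>0$, and $y^k=x^{k+1}$.

**Example 4.1 (exponentially many limits).** Minimize $t$ over $(t,z)\in\mathbb R\times\mathbb R^d$ subject to the $2d$ constraints
$$l_{i,+}=t+z_i\ge0,\qquad l_{i,-}=2(t-z_i)\ge0,\qquad i=1,\dots,d.$$
The solution is the origin. The multipliers are $\lambda_{i,+}=\pi_i/2$ and $\lambda_{i,-}=\pi_i/4$, with $\pi$ in the unit simplex.

For a sign vector $\eta\in\{+,-\}^d$, take $\{(i,\eta_i)\mid 1\le i\le d\}$ as the first layer, and the other constraints as $d$ layers with one element each. At the LLS point, $\pi_i$ is proportional to $1$ if $\eta_i=+$ and to $4$ if $\eta_i=-$. This point is positive and has $n=d+1$ layers, so it is a flag multiplier.

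Only the two constant sign vectors give the same point. By Theorem 3.1(i), there are $2^d-1$ different limits that each attract a nonempty open set of starting points. Just one of them is the analytic center of $M$.

**Example 4.2 (divergence without (f)).** For any $\nu>\mu>0$, we construct a kernel satisfying (a)–(e) for which the multipliers diverge on a linear program. Take $l(x)=(x_1,\,x_1+x_2,\,x_2)$, $q=(20,9)$ and $c_k=1$. For small $r_0>0$, put
$$x^k=r_k(1,z_k),\qquad r_{k+1}=r_k^3,\qquad z_k=1-2^{-k-1}.$$
Let $\lambda^k$ alternate between $(13,7,2)$ and $(12,8,1)$. Both vectors satisfy $A^T\lambda=-q$, so it remains to find $h$ for which (5) holds.

The ratios $t^k_j=u_j^{k+1}/u^k_j$ satisfy $r_k^2=t^k_1<t^k_2<t^k_3<2r_k^2$. In terms of $\psi=-h'$, relation (5) prescribes
$$\psi(t^k_j)=\mu^{-1}\big[\lambda^k_j/u^k_j-\nu(1-t^k_j)\big].$$
The three numbers $r_k\lambda^k_j/u^k_j$ are $\lambda^k_1$, $\lambda^k_2/(1+z_k)$ and $\lambda^k_3/z_k$. They lie in $[1,13]$ and decrease with $j$ by at least $1/4$ at each step. Hence, for small $r_0$, the prescribed values form a strictly decreasing function of the nodes $t=t_j^k$. They lie strictly between $1$ and $1/t-1$, and they tend to $+\infty$ as $t\to0$.

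The nodes accumulate only at $0$. We can therefore interpolate by a strictly decreasing $C^1$ function $\psi$ with
$$\psi(t)=1/t-1\ \text{ for } t\ge1/2,\qquad 1\le\psi(t)\le1/t-1\ \text{ for } 0<t\le1/2.$$
To keep the upper bound, let $\psi$ fall steeply just after each node to nearly its next prescribed value. The closure of $h(t)=-\int_1^t\psi$ satisfies (a)–(e). With this kernel, IPE generates $\{x^k\}$, which converges to the solution $0$, while $\{\lambda^k\}$ has period two.

**Example 4.3 (divergence without polyhedrality).** Let $h$ be any kernel satisfying (a)–(f). Take $C=\mathbb R^2_+$ with $l(x)=x$, and $c_k=c=\omega(1/2)/2$. Let $g_k$ alternate between $1$ and $2$. Define
$$x_2^k=2^{-k},\qquad x_1^0=\min\Big\{1,\frac{c}{8(\mu+\nu)}\Big\},\qquad x^k_1\,\omega(x_1^{k+1}/x_1^k)=c\,g_k.$$
By (3), $x_1^{k+1}\le(\mu+\nu)(x_1^k)^2/c$, and so $x^k_1\le8^{-k}$. With $z_k=2^{-k-1}$, formula (5) gives $\lambda^k=(g_k,4z_k)$. Let $f(x,y)=\theta(y)-\theta(x)$, where
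$$\theta(x)=\sup_{i\ge0}\ \{g_ix_1+4z_ix_2-2z_i^2\}.$$
This function is convex and Lipschitz. At $x^{k+1}$, the term of index $k$ exceeds any term of index $i\ne k$ by at least
$$2(z_k-z_i)^2-x_1^{k+1}\ge z_k^2/2-8^{-k-1}\ge0.$$
Thus $\lambda^k\in\partial\theta(x^{k+1})$, which is (6). So $\{x^k\}$ is a run of IPE. It converges to the solution $0$, but $\lambda^k_1$ alternates between $1$ and $2$.

Example 4.2 does not assert divergence for every kernel that violates (f). We also leave open whether the classification in Theorem 3.1 extends to nonlinear bifunctions.
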